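# Repetition and Memory in the Learning of Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Luo and Stephan showed that automatic learners fail on some learnable automatic classes, but succeed on all of them if every datum is repeated infinitely often. This paper determines, for every set $R$ of permitted numbers of occurrences of a datum, whether resource-bounded learners learn all automatic classes satisfying Angluin's tell-tale condition. Automatic learners do so iff $R=\{\infty\}$. Learners with memory bounded by the longest datum do so iff $R=\{\infty\}$ or $R$ lies in a non-zero residue class. For every other $R$, exponential memory is needed. In particular, small memory suffices when no datum is ever repeated, and a version of this result holds for all learnable countable classes.

*Key words:* Inductive Inference, Automatic Structures, Long-Term Memory, Fat Text

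## 1. Introduction

In Gold's model of inductive inference [8], a learner reads a *text*, that is, a list of the words of an unknown language, and has to converge to an index of that language. Angluin [1] characterised the learnable classes by her tell-tale condition. A learner which keeps all its data is indifferent to how often a word is listed. This changes when the long-term memory is bounded [6, 15], since a forgotten word may or may not come back.

Jain, Luo and Stephan [13] introduced automatic classes, in which one finite automaton decides membership from an index and a word. They also introduced automatic learners, whose update function is recognised by a finite automaton. No such learner learns the class of all sets $\{0,1\}^n-\{x\}$ from arbitrary texts. From *fat* texts [19], in which every word of the language occurs infinitely often, automatic learners learn every automatic class satisfying the tell-tale condition. They do so with word-size memory, that is, memory as long as the longest datum seen. These results suggest that the difficulty is forgetting and that repetition is the remedy.

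Here we determine exactly which guarantees on repetition remove the difficulty. Let $R$ be a non-empty subset of $\{1,2,\ldots\}\cup\{\infty\}$. In an *$R$-text*, the number of occurrences of each word of the language belongs to $R$, while the order is arbitrary. Ordinary texts, fat texts and repetition-free texts are three instances. Theorem 5 shows that there are exactly three cases.

- If $R=\{\infty\}$, then automatic learners with word-size memory suffice, by [13].
- If $R$ lies in a non-zero residue class, then word-size memory suffices. Automatic learners do not suffice, whatever memory they use.
- For every other $R$, some learnable automatic class needs exponential memory, even for non-recursive learners.

Thus word-size memory is enough if each word occurs exactly once, or an odd number of times. It is far from enough if each word occurs either 1000 or 1001 times. The second case also exhibits a weakness of automatic learners which a lack of memory does not explain.

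The closest earlier work is by Hölzl, Jain, Schlicht, Seidel and Stephan [12], from whom the idea of restricting the number of occurrences in automatic learning is taken. They showed that the tell-tale condition also characterises automatic learnability from what they call thick texts, and verifiability from balanced texts. They also showed that many classes are automatically learnable from exponential texts. Case, Jain, Seah and Stephan [2] obtained full learning power by adding two unbounded work tapes on which the data are archived. Flammarion, Pabbaraju, Papazov, Stouras and Svensson [4] proved that identifying the languages of $s$-state automata needs memory exponential in $s$ on arbitrary texts, but only polynomial memory on fat texts. Remark 10 below gives space $O(s\log s)$ on repetition-free texts. Kleinberg, Mehrotra, Saberi and Velegkas [16] showed that the weaker task of generation needs no memory if every word occurs finitely often.

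Section 3 contains the positive results. Theorem 8 applies to all countable classes satisfying the tell-tale condition. Theorem 9 gives word-size memory for automatic classes, and Theorem 12 gives deterministic polynomial update time with nearly linear memory. The learners use linear sketches, a standard tool for data streams [18]. The additional task is to converge on infinite languages, where the sketches are never all complete.

Section 4 proves the exponential lower bound (Theorem 14). It is related in spirit to the theorem of Li, Nguyen and Woodruff [17] that streaming algorithms can be replaced by linear sketches. That theorem needs deletions, which texts do not provide.

Section 5 proves that an automatic learner cannot find two missing words, even if all other words occur exactly $f$ times, for any finite $f$ (Theorem 19). Counting memory states cannot show this, because of Theorem 9. The proof combines crossing sequences with the representation theory of the symmetric group.

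## 2. Preliminaries

Let $[m]=\{1,\ldots,m\}$, and let $\log$ denote the binary logarithm. For a finite alphabet $\Sigma$, let $\Sigma^{\le n}$ be the set of words of length at most $n$. The *rank* $\mathrm{rk}(x)$ of a word is the number of words over its alphabet which precede it length-lexicographically. Note that $\mathrm{rk}(x)\ge|x|$.

The *convolution* of several words is obtained by padding them to equal length with a new symbol $\#$ and reading them in parallel. A relation is *automatic* iff the convolutions of its tuples form a regular set. A function is automatic iff its graph is. A class $\{L_\alpha:\alpha\in I\}$ of subsets of $\Sigma^*$, with $I\subseteq\Gamma^*$, is automatic iff $I$ is regular and $\{(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ is automatic.

**Fact 1 (see [2, 14]).** *Relations and functions which are first-order definable from automatic ones are automatic. The value of an automatic function is at most a constant longer than its longest argument.*

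A *text* for $L$ is an infinite sequence over $L\cup\{\Box\}$ in which every word of $L$ occurs. The symbol $\Box$ denotes a pause.

**Definition 2.** Let $R$ be a non-empty subset of $\{1,2,\ldots\}\cup\{\infty\}$.

(a) An *$R$-text* for $L$ is a text for $L$ in which the number of occurrences of each $x\in L$ belongs to $R$.

(b) $R$ is *modular* iff $\infty\notin R$ and there are integers $q\ge2$ and $r$, with $q\nmid r$, such that all members of $R$ are congruent to $r$ modulo $q$.

For example, the set of odd numbers is modular, and so is $\{f\}$ for each finite $f$. The sets $\{1,2\}$ and $\{2,4\}$ are not modular. Neither is $\{1,4,11\}$, although each of its two-element subsets is.

**Definition 3.** A *learner* consists of an initial state and an update function, which maps a state and a datum to the next state. A state is a word over a finite alphabet, namely the convolution of a hypothesis and a long-term memory. A hypothesis is an index or the symbol "?".

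(a) The learner *learns* a class from $R$-texts iff, on every $R$-text for a member $L$, its hypotheses converge to an index of $L$.

(b) It is *automatic* (*recursive*) iff its update function is automatic (recursive).

(c) It has *memory* $s(n)$ iff its state has length at most $s(n)$ whenever all data seen so far have length at most $n$. *Word-size memory* means memory $n+O(1)$.

A long-term memory of $O(n)$ bits fits into $n+O(1)$ symbols of a larger alphabet.

A *tell-tale* of $L\in\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. The class satisfies the *tell-tale condition* iff each member has a tell-tale. This is necessary for learning from texts [1]. It is also necessary for learning from $R$-texts, since a learner without resource bounds can convert any text into an $R$-text.

**Fact 4 (Jain, Luo, Stephan [13, Theorem 28]).** *Every automatic class satisfying the tell-tale condition is learnt from $\{\infty\}$-texts by an automatic learner with word-size memory.*

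The main result is the following classification.

**Theorem 5.** *Let $R$ be a non-empty subset of $\{1,2,\ldots\}\cup\{\infty\}$.*

(a) *Every automatic class satisfying the tell-tale condition has an automatic learner from $R$-texts iff $R=\{\infty\}$.*

(b) *Every such class has a recursive learner with word-size memory from $R$-texts iff $R=\{\infty\}$ or $R$ is modular.*

(c) *If $R$ is neither $\{\infty\}$ nor modular, then for one such class every learner from $R$-texts needs memory $\Omega(2^n)$.*

It follows from Fact 4 and Theorems 9, 14 and 19. The lower bounds use the classes
$$\mathcal C_d=\{\{0,1\}^n-F:\ n\ge2,\ F\subseteq\{0,1\}^n,\ |F|=d\},\qquad d=1,2.$$
These are automatic, with the convolution of the missing words as index. They satisfy the tell-tale condition because their members are finite.

Call two finite sequences $\sigma,\sigma'$ a *confusing pair* iff they lead the learner to the same state and there is a continuation $T$ such that $\sigma T$ and $\sigma'T$ are $R$-texts for different members of the class. The learner then fails on one of these texts. This holds for every hypothesis space, even if only semantic convergence is required.

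## 3. Learning from Modular Texts

Throughout this section, $R$ is modular, as witnessed by $q$ and $r$. Fix a prime $p$ dividing $q/\gcd(q,r)$. For all integers $y,y'$,
$$ry\equiv ry'\pmod q\quad\Longrightarrow\quad y\equiv y'\pmod p.\tag{1}$$
Let $\mathcal L=\{L_\alpha:\alpha\in I\}$, with $I\subseteq\Gamma^*$, satisfy the tell-tale condition. For now it need not be automatic.

**Definition 6.** Let $B$ be a finite set of words and $H:B\to\mathbb F_p^\ell$. Put $H(L)=\sum_{x\in L\cap B}H(x)$. Then $H$ is a *sketch of width $\ell$* for $B$ iff, for all $L,L'\in\mathcal L$, the equation $H(L)=H(L')$ implies $L\cap B=L'\cap B$.

We construct a learner $\mathbf M$ from the following ingredients.

- A non-decreasing unbounded function $b:\mathbb N\to\{1,2,\ldots\}$. It splits $\Sigma^*$ into the finite blocks $B_j=\{x:2^j\le b(|x|)<2^{j+1}\}$.
- For each $j$, a sketch $H_j$ for $B_j$, of width $\ell_j$.
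- For each $\alpha\in I$, a number $t(\alpha)\ge\mathrm{rk}(\alpha)$ such that $B_0\cup\dots\cup B_{t(\alpha)}$ contains a tell-tale of $L_\alpha$.
- A non-decreasing unbounded function $a$ such that every member of $\mathcal L$ contained in $\Sigma^{\le n}$ has an index of length at most $a(n)$.

The learner stores the length $n$ of the longest datum seen, initially $0$. Let $J=\lfloor\log b(n)\rfloor$. It also stores a register $S_j\in(\mathbb Z/q\mathbb Z)^{\ell_j}$ for each $j\le J$, and a flag for each $\alpha\in I$ with $\mathrm{rk}(\alpha)<J$. New registers are zero and new flags are lowered.

On a datum $x\in B_j$, the learner first updates $n$ and $J$. It then adds $H_j(x)$ to $S_j$, reading the coordinates of $H_j(x)$ as integers in $\{0,\ldots,p-1\}$. Finally it raises, permanently, the flag of each $\alpha$ with $\mathrm{rk}(\alpha)<j$ and $x\notin L_\alpha$. (Checking larger data against more indices is also the device used in [16].)

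Say that $S_j$ *matches* $\alpha$ iff some integer vector $y$ satisfies $S_j\equiv ry\pmod q$ and $y\equiv H_j(L_\alpha)\pmod p$. An index $\alpha$ *passes* iff

1. $S_j$ matches $\alpha$ for all $j\le\min\{J,t(\alpha)\}$;
2. $\alpha$ has no raised flag;
3. if $J<t(\alpha)$, then $L_\alpha\subseteq\Sigma^{\le n}$.

Thus each index is tested by sketches on finitely many blocks, and by its flag on all the others.

The learner also holds a candidate $\alpha\in\Gamma^*$ and a bound $d$, initially the empty word and $a(0)$. At the end of every cycle, including pauses, it tests the candidate. If the candidate is an index which passes, it is kept and conjectured. Otherwise the learner outputs "?" and moves to the length-lexicographically next word. When the words of length at most $d$ are exhausted, it restarts from the empty word with $d=a(n)$.

**Lemma 7.** *$\mathbf M$ learns $\mathcal L$ from $R$-texts.*

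**Proof.** Fix an $R$-text for $L\in\mathcal L$. Each block is finite and each word occurs finitely often. So each register $S_j$ which is ever created reaches the final value $r\sum_{x\in L\cap B_j}H_j(x)$ modulo $q$, where the sum is taken over the integers. By (1) and Definition 6, this value matches $\alpha$ iff $L_\alpha\cap B_j=L\cap B_j$.

Suppose $L_\alpha=L$. Condition 1 concerns finitely many registers and so holds eventually. Condition 2 always holds. If $L$ is infinite, then eventually $J\ge t(\alpha)$, and if $L$ is finite, then eventually $L\subseteq\Sigma^{\le n}$. Hence $\alpha$ passes from some time on.

Conversely, suppose that $\alpha$ passes infinitely often. If $J<t(\alpha)$ at all times, consider the final value of $J$. Both $L$ and $L_\alpha$ lie in $B_0\cup\dots\cup B_J$ and agree there, so they are equal. Otherwise they agree on $B_0\cup\dots\cup B_{t(\alpha)}$, so $L$ contains a tell-tale of $L_\alpha$. A word of $L-L_\alpha$ would lie in a block $B_j$ with $j>t(\alpha)\ge\mathrm{rk}(\alpha)$, and would raise the flag of $\alpha$. Therefore $L\subseteq L_\alpha$, and the tell-tale gives $L=L_\alpha$.

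By the choice of $a$, eventually some index of $L$ has length at most $a(n)$. If the candidate changed infinitely often, this index would become the candidate at arbitrarily late times. It would then be kept forever, a contradiction. So the candidate converges. Its limit passes infinitely often and is therefore correct. ∎

Let $\Pi(n)$ be the number of distinct sets $L\cap\Sigma^{\le n}$ with $L\in\mathcal L$. Merely naming one of these sets takes $\log\Pi(n)$ bits. The next theorem shows that learning takes little more.

**Theorem 8.** *Let $R$ be modular. Every countable class satisfying the tell-tale condition is learnt from $R$-texts, under a suitable indexing, by a not necessarily recursive learner with memory $O(\log\Pi(n)+\log(n+2))$.*

**Proof.** Let $b(n)=\lceil\log((n+2)\Pi(n))\rceil$. There are fewer than $2^{2^{j+1}}$ sets $L\cap B_j$. Let $\ell_j=2^{j+2}$ and choose $H_j$ uniformly at random. Two distinct subsets of $B_j$ have the same sum with probability $p^{-\ell_j}$, and there are fewer than $2^{\ell_j}$ pairs to consider. So a sketch of this width exists.

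List the finite members of the class in order of the length of their longest word, with the empty set first if it is present. Index the $i$-th of them by $0$ followed by $i$ in binary. Give the infinite members indices starting with $1$. Then $a(n)=b(n)+2$ is suitable. Choose any suitable $t$ and apply Lemma 7. The registers have total width at most $8b(n)$, and the rest of the state takes $O(b(n))$ bits. ∎

For automatic classes, the construction is effective and uses the given indexing.

**Theorem 9.** *Let $R$ be modular. Every automatic class satisfying the tell-tale condition is learnt from $R$-texts by a learner with word-size memory whose updates are computed in space $O(n)$.*

**Proof.** There is a constant $c$ with the following three properties.

- Each $L_\alpha$ has a tell-tale within $\Sigma^{\le|\alpha|+c}$.
- Each set $L_\alpha\cap\Sigma^{\le n}$ equals $L_\beta\cap\Sigma^{\le n}$ for some $\beta$ with $|\beta|\le n+c$.
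- Each member contained in $\Sigma^{\le n}$ has an index of length at most $n+c$.

Indeed, in each case the least sufficient length, written in unary, is a first-order definable function of $\alpha$ or of $0^n$, so Fact 1 applies. Take $b(n)=n+1$, $a(n)=n+c$ and $t(\alpha)=\mathrm{rk}(\alpha)+c$.

The sketches are Rabin fingerprints [20]. For any two distinct sets $L\cap B_j$ and $L'\cap B_j$, consider the non-zero polynomial
$$\sum_{x\in L\cap B_j}z^{\mathrm{rk}(x)}-\sum_{x\in L'\cap B_j}z^{\mathrm{rk}(x)}\ \in\ \mathbb F_p[z].$$
There are $2^{O(2^j)}$ such polynomials, each of degree $2^{O(2^j)}$. So for $\ell_j=c'2^j$ with a large constant $c'$, their product has degree below $p^{\ell_j}/2$. There are at least $p^{\ell_j}/(2\ell_j)$ monic irreducible polynomials of degree $\ell_j$, so one of them does not divide the product. Let $P_j$ be the lexicographically first monic polynomial of degree $\ell_j$ which divides none of the displayed polynomials. Then $H_j(x)=z^{\mathrm{rk}(x)}\bmod P_j$ is a sketch.

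One finds $P_j$ in space $O(2^j)$ by running through all candidates, all pairs of indices of length at most $2^{j+1}+c$, and all words of $B_j$. The values $H_j(L_\alpha)$ are computed by running through $B_j$ as well. The relation $L_\alpha\subseteq\Sigma^{\le n}$ between $\alpha$ and $0^n$ is automatic. Since $2^J\le n+1$, the learner of Lemma 7 works in space $O(n)$ and stores $O(n)$ bits. Its hypotheses have length at most $n+c$. ∎

**Remark 10.** Over a fixed alphabet, deterministic automata with at most $s$ states accept $2^{O(s\log s)}$ languages, and any two of these differ on $\Sigma^{\le2s}$. The argument above gives a sketch of width $O(s\log s)$ for this single block. A learner can keep the one register and conjecture the first automaton which it matches. So these languages are learnable in space $O(s\log s)$ from $R$-texts, for every modular $R$. From arbitrary texts over at least two letters they need space $2^{\Omega(s)}$ [4].

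The search for $P_j$ takes exponential time. It cannot simply be postponed, because a datum has to be added to its register when it arrives. We therefore give an explicit sketch. It combines Frobenius powers as in Gabidulin's codes [7], a dimension count as in Heintz and Schnorr [10], and a recursion on blocks as in Forbes and Shpilka [5].

Let $A$ be an alphabet and $K$ a field. A *$w$-form of length $N$* over $K$ is a function $f:A^N\to K$ given by
$$f(x_1\cdots x_N)=\mathrm{tr}\big(M_0M_1(x_1)\cdots M_N(x_N)\big),$$
where $M_0$ and all $M_i(u)$, $u\in A$, are $w\times w$ matrices over $K$.

**Lemma 11.** *Fix $A$, $p$, $w$ and $\delta>0$. There is $k\ge2$ such that, for each $N=k^h$, there is a linear map $\Phi_h$ from the functions $A^N\to\mathbb F_p$ to an $\mathbb F_p$-space of dimension $O(N^{1+\delta})$ which vanishes on no non-zero $w$-form. Its value on a $w$-form is computable from the matrices in time polynomial in $N$.*

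**Proof.** Let $v=w^2$, and choose $k\ge2$ with $D=v+kv^2\le k^{1+\delta}$. Consider the $w$-forms of length $k$ on the alphabet $\{0,\ldots,v-1\}$ over the algebraic closure of $\mathbb F_p$. They are polynomially parametrised by $D$ matrix entries and are closed under scalar multiplication. So their Zariski closure is a cone of dimension at most $D$.

Intersect this cone successively with hyperplanes through $0$, each containing no positive-dimensional component of the previous intersection. This gives linear functionals $\Lambda_1,\ldots,\Lambda_D$ whose common kernel meets the cone only in $0$. Their coefficients lie in a finite field $K_0$, which we take to have degree at least $|A|$.

Let $K_{h+1}$ be an extension of $K_h$ of degree $D$, identified with $K_h^D$ by a basis. The map $\Phi_h$ will take values in $K_h$, which has dimension $O(D^h)=O(N^{1+\delta})$. Let $\Phi_0$ be any injective linear map. Write $\Phi_h(y)$ for the value of $\Phi_h$ on the indicator function of a word $y$. For $f:(A^{k^h})^k\to\mathbb F_p$ and $0\le i_1,\ldots,i_k<v$, define
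$$f^*(i_1,\ldots,i_k)=\sum_{y_1,\ldots,y_k}f(y_1\cdots y_k)\prod_{s=1}^k\Phi_h(y_s)^{p^{i_s}},$$
and put $\Phi_{h+1}(f)=(\Lambda_1(f^*),\ldots,\Lambda_D(f^*))$.

Let $f$ be a $w$-form. Write it as $\mathrm{tr}(M_0G_1(y_1)\cdots G_k(y_k))$, where $G_s$ is the matrix product over the $s$-th block. The Frobenius map is $\mathbb F_p$-linear, so
$$f^*(i_1,\ldots,i_k)=\mathrm{tr}\big(M_0G_1^{(i_1)}\cdots G_k^{(i_k)}\big).\tag{2}$$
Here $G_s^{(i)}$ arises by applying $\Phi_h$ to each entry of $G_s$, viewed as a function of $y_s$, and raising the result to the power $p^i$. Thus $f^*$ lies in the cone.

Let $V_s$ be the $\mathbb F_p$-span of the entries of $G_s$. It has dimension at most $v$ and consists of $w$-forms, so by induction $\Phi_h$ is injective on it. By Moore's determinant criterion, a matrix $(\xi_j^{p^i})_{0\le i,j<d}$ is non-singular whenever $\xi_0,\ldots,\xi_{d-1}$ are linearly independent over $\mathbb F_p$. Hence the map $u\mapsto(\Phi_h(u)^{p^i})_{i<v}$ sends a basis of $V_s$ to vectors which are linearly independent over $K_h$.

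Now $f\in V_1\otimes\dots\otimes V_k$, and $f^*$ is its image under the tensor product of these maps. So $f\ne0$ implies $f^*\ne0$, and then $\Phi_{h+1}(f)\ne0$.

Equation (2) computes the values for all entries of a block from those of its $k$ sub-blocks with constantly many field operations. There are $O(N)$ blocks in all. The fields can be constructed in deterministic polynomial time, since this holds for irreducible polynomials of prescribed degree over finite fields of fixed characteristic [24]. ∎

**Theorem 12.** *Let $R$ be modular and $\delta>0$. Every automatic class satisfying the tell-tale condition is learnt from $R$-texts by a deterministic learner with memory $O(n^{1+\delta})$ and update time polynomial in $n$.*

**Proof.** Take $a$, $b$ and $t$ as in Theorem 9. Pad the words of $B_j$ with $\#$ to a length $N\ge2^{j+1}$. The padded set $L_\alpha\cap B_j$ is accepted by a layered deterministic automaton with constantly many states per layer. This automaton runs the membership automaton with $\alpha$ built in, and checks the length and the padding.

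So the indicator function of this set is a $w_0$-form for a constant $w_0$, with matrices computable in polynomial time. The same holds for the indicator function of a single word. The difference of two $w_0$-forms is a $2w_0$-form, by using block diagonal matrices.

Apply Lemma 11 with $w=2w_0$, taking for $N$ the least power of $k$ which is at least $2^{j+1}$. This gives a sketch $H_j$ of width $O(2^{j(1+\delta)})$ for which $H_j(x)$ and $H_j(L_\alpha)$ are computable in polynomial time. The learner of Lemma 7 tests only one candidate per cycle, so it meets both bounds. ∎

The time bound concerns a single update. No polynomial bound on the number of cycles before convergence is claimed.

## 4. Texts Which Force Exponential Memory

A family $\mathcal Z$ of sets *shatters* $Y$ iff every subset of $Y$ equals $Z\cap Y$ for some $Z\in\mathcal Z$. We use the following case of the Sauer–Shelah lemma, obtained from the estimate $\sum_{i\le M/4}\binom Mi\le2^{0.82M}$.

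**Fact 13 (Sauer [22], Shelah [23]).** *A family of at least $2^{0.9M}$ subsets of an $M$-element set shatters a set of size at least $M/4$.*

**Theorem 14.** *If $R$ is neither $\{\infty\}$ nor modular, then every learner for $\mathcal C_1$ from $R$-texts needs memory $\Omega(2^n)$.*

**Proof.** Fix a finite $r\in R$. Call two natural numbers $u,u'$ *compatible* iff there is $c\in\mathbb N\cup\{\infty\}$ with $u+c\in R$ and $u'+c\in R$. For a list $d_1,\ldots,d_h$ and $E\subseteq[h]$, write $d(E)=\sum_{i\in E}d_i$.

**Claim 15.** *There is a list $d_1,\ldots,d_h$ of positive integers such that*

(a) *for each $j$ there are $E_j^0,E_j^1\subseteq[j-1]$ for which $d(E_j^0)$ and $d_j+d(E_j^1)$ are compatible;*

(b) *$d(E)=r$ for some $E\subseteq[h]$.*

*Proof of claim.* If $\infty\in R$, any two numbers are compatible, and the list consisting of $r$ works. Otherwise $R$ has at least two members. Let $g$ be the greatest common divisor of their differences. As $R$ is not modular, $g$ divides $r$.

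Start the list with finitely many positive differences of members of $R$ whose greatest common divisor is $g$. Each of them is compatible with $0$, so (a) holds with empty sets. Now run the subtractive Euclidean algorithm, appending at each step a positive difference $d_j=d_k-d_l$ of earlier entries. Take $E_j^0=\{k\}$ and $E_j^1=\{l\}$. Both numbers in (a) then equal $d_k$. They are compatible because $d_k$ is at most some member of $R$.

Eventually $g$ is listed. Repeat this entry, with the same two sets, until it occurs at least $r/g$ times. This proves the claim.

Let $c_j$ witness the compatibility in (a). Put $\delta=4^{-h}/10$ and take $n$ with $2^n\ge2\cdot4^h$. Suppose that the learner reaches at most $2^{\delta2^n}$ states on sequences over $\{0,1\}^n$. We construct a confusing pair, which proves the theorem.

Let $Y_0=\{0,1\}^n$ and let $\mu_0$ be the initial state. Suppose $Y_{j-1}$ and $\mu_{j-1}$ are defined, where $j\le h$ and $|Y_{j-1}|\ge2^n/4^{j-1}$. For $Z\subseteq Y_{j-1}$, let $\sigma_j(Z)$ list each word of $Z$ exactly $d_j$ times, in lexicographic order. Choose a state $\mu_j$ for which
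$$\mathcal Z_j=\{Z\subseteq Y_{j-1}:\sigma_j(Z)\text{ leads from }\mu_{j-1}\text{ to }\mu_j\}$$
is largest. This family has at least $2^{|Y_{j-1}|-\delta2^n}\ge2^{0.9|Y_{j-1}|}$ members. By Fact 13 it shatters a set $Y_j\subseteq Y_{j-1}$ with $|Y_j|\ge2^n/4^j$. At the end, shrink $Y_h$ to two words $x$ and $y$.

We now choose sets $Z_j\in\mathcal Z_j$ in the order $j=h,h-1,\ldots,1$. By shattering, we may prescribe $Z_j\cap Y_j$, and we do so as follows.

- The word $x$ is in $Z_j$ iff $j\in E$. The word $y$ is not in $Z_j$.
- Any other $z\in Y_j$ lies in $Y_{k-1}-Y_k$ for a unique $k>j$, and $Z_k$ has already been chosen. Put $\beta=1$ if $z\in Z_k$ and $\beta=0$ otherwise. Then $z$ is in $Z_j$ iff $j\in E_k^\beta$.

The sequence $\sigma=\sigma_1(Z_1)\cdots\sigma_h(Z_h)$ leads to $\mu_h$. It contains $x$ exactly $r$ times and omits $y$. A word $z\in Y_{k-1}-Y_k$ belongs to no $Z_j$ with $j>k$. So it occurs either $d(E_k^0)$ times or $d_k+d(E_k^1)$ times.

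Construct $\sigma'$ in the same way, with $x$ and $y$ exchanged. It also leads to $\mu_h$. Let $T$ contain each word of $Y_{k-1}-Y_k$ exactly $c_k$ times, for all $k\in[h]$, and otherwise only pauses. Then $\sigma T$ is an $R$-text for $\{0,1\}^n-\{y\}$ and $\sigma'T$ is an $R$-text for $\{0,1\}^n-\{x\}$. ∎

## 5. Automatic Learners Need Fat Text

In one update, an automatic learner passes only boundedly many bits between the front and the back of a datum. We first express this by crossing sequences, in the manner of Hennie [11].

**Lemma 16.** *For every automatic learner $\mathbf Q$ there is $C\ge1$ with the following property. Let $\mu$ be a state and let $\ell=\ell_1+\ell_2\le\min\{m,n\}$. Consider the sequences $(u_tv_t0^{n-\ell})_{t\in[m]}$ with $u_t\in\{0,1\}^{\ell_1}$ and $v_t\in\{0,1\}^{\ell_2}$. One can colour them with at most $C^m$ colours, and assign a state to each colour, so that the following holds. If $(u_tv_t0^{n-\ell})_t$ and $(u'_tv'_t0^{n-\ell})_t$ have the same colour, then $(u_tv'_t0^{n-\ell})_t$ leads from $\mu$ to the state of that colour.*

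**Proof.** Take a deterministic automaton which accepts exactly the convolutions of the triples $(\nu,x,\mathbf Q(\nu,x))$, followed by any number of padding columns. The colour of a sequence records, for each of its $m$ updates, the states of this automaton after $\ell_1$ and after $\ell$ columns. It also records the first $\ell$ symbols of the learner's padded final state. As $\ell\le m$, there are at most $C^m$ colours for a constant $C$.

Fix a representative $\sigma''$ of a colour, and assign its final state to the colour. Let $\sigma$ and $\sigma'$ have this colour. Pad all learner states and data on the three sequences to a common length. For $0\le t\le m$, build $\nu_t$ from the three learner states at time $t$. Take the first $\ell_1$ symbols from $\sigma$, the next $\ell_2$ from $\sigma'$, and the rest from $\sigma''$.

The three accepting runs for update $t$ agree at both cuts, so they splice to an accepting run. Hence, up to padding, $\nu_t=\mathbf Q(\nu_{t-1},u_tv'_t0^{n-\ell})$. Finally $\nu_0=\mu$, and $\nu_m$ is the final state on $\sigma''$. ∎

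We shall apply this to the $m!$ orderings of a single set of words. Splicing two orderings yields a new set, which may differ from the old one in many places. To defeat a learner for $\mathcal C_2$, we need two spliced sets which differ in only two words each. The following standard facts about the symmetric group $S_m$ will provide them.

**Fact 17 (see [3, 21]).** *The irreducible complex representations of $S_m$ are indexed by the Young diagrams $\lambda$ with $m$ cells. Let $d_\lambda$ be the dimension and $\lambda_1$ the length of the first row.*

(a) *In the permutation representation on the ordered partitions of $[m]$ into $k$ sets of given sizes, only diagrams with at most $k$ rows occur.*

(b) *$d_\lambda$ is $m!$ divided by the product of the hook lengths. In particular, $d_\lambda\ge m!/(\lambda_1+k)^m$ if $\lambda$ has at most $k$ rows.*

(c) *The sum of all transpositions acts on $\lambda$ as the scalar obtained by summing, over all cells, the column number minus the row number.*

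(d) *For $\mathcal B\subseteq S_m$, the sum of the members of $\mathcal B$ acts on the unitary representation $\lambda$ with squared operator norm at most $m!\,|\mathcal B|/d_\lambda$. This follows from Plancherel's formula.*

A function $g:[m]\to\mathbb Z_k$ is *balanced* iff it takes each value $m/k$ times. For a set $F$ of balanced functions, let $E(F)$ consist of the quadruples $(i,j,a,a')$ with $i\ne j$ for which some $h\in F$ satisfies
$$h(i)=a,\qquad h(j)=a',\qquad h\circ(i\ j)\in F.$$

**Lemma 18.** *For every $C\ge1$ there is $\rho\in(0,1)$ such that the following holds for every $k$ and all sufficiently large even multiples $m$ of $k$. Let $g:[m]\to\mathbb Z_k$ be balanced, let $\mathcal B\subseteq S_m$ satisfy $|\mathcal B|\ge m!/C^m$, and let $F=\{g\circ\pi\circ\tau^{-1}:\pi,\tau\in\mathcal B\}$. Then*
$$|E(F)|\ge2\rho\,m(m-1)k^2.$$

It is essential that $\rho$ does not depend on $k$. For large $k$, most of these quadruples therefore have $a\ne a'$.

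**Proof.** Let $\Omega$ be the set of balanced functions. The group $S_m$ acts unitarily on the functions on $\Omega$ by $(\tau\psi)(h)=\psi(h\circ\tau)$, where $\|\psi\|^2=\sum_h|\psi(h)|^2$. Define
$$\psi(h)=|\{\pi\in\mathcal B:g\circ\pi=h\}|,\qquad\varphi=\sum_{\tau\in\mathcal B}\tau\psi.$$
Then $\varphi$ is non-negative, its support is $F$, and its values sum to $|\mathcal B|^2$. The values of $\psi$ are at most $m!/|\Omega|$ and sum to $|\mathcal B|$. Therefore
$$\|\psi\|^2\le\frac{m!\,|\mathcal B|}{|\Omega|},\qquad\max\varphi\le\frac{m!\,|\mathcal B|}{|\Omega|},\qquad\|\varphi\|^2\ge\frac{|\mathcal B|^4}{|\Omega|}.\tag{3}$$

*Step 1: diagrams with a short first row contribute little.* This step is the quasirandomness argument familiar from Gowers [9]. Put $\eta=1/(12C^2)$ and assume $k\le\eta m$. By Fact 17(a) and (b), each occurring diagram with $\lambda_1\le\eta m$ has
$$d_\lambda\ge\frac{(m/e)^m}{(2\eta m)^m}\ge(2C^2)^m.$$
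Let $\varphi_0$ be the orthogonal projection of $\varphi$ onto the isotypic components of these diagrams. Fact 17(d) and (3) give
$$\|\varphi_0\|^2\le\frac{m!\,|\mathcal B|}{(2C^2)^m}\|\psi\|^2\le\frac{(m!)^2}{(2C^2)^m|\mathcal B|^2}\|\varphi\|^2\le2^{-m}\|\varphi\|^2.$$

*Step 2: many transpositions stay inside $F$.* For a diagram with at most $k$ rows, the scalar in Fact 17(c) is at least $\binom{\lambda_1}2-km$. Put $\gamma=\eta^2/2$. For large $m$, Step 1 gives
$$\sum_{i<j}\sum_h\varphi(h)\,\varphi(h\circ(i\ j))\ge\Big((1-2^{-m})\frac{\eta m(\eta m-1)}2-km\Big)\|\varphi\|^2\ge\gamma\binom m2\|\varphi\|^2.$$
For fixed $i,j$, the inner sum is at most the sum of $\varphi(h)^2$ over those $h\in F$ with $h\circ(i\ j)\in F$. This follows from $2xy\le x^2+y^2$, as that set is invariant under the transposition.

Let $w$ be the probability distribution $w(h)=\varphi(h)^2/\|\varphi\|^2$. If $h$ is drawn from $w$, and $i\ne j$ are drawn uniformly and independently of $h$, then
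$$\Pr\big[(i,j,h(i),h(j))\in E(F)\big]\ge\gamma.\tag{4}$$

*Step 3: the values $h(i),h(j)$ are spread out.* The balanced multinomial coefficient is the largest one, so $|\Omega|\ge k^m/(m+1)^k\ge(k/2)^m$ for large $m$. By (3),
$$w(h)\le C^{2m}/|\Omega|\le(2C^2)^mk^{-m}.\tag{5}$$
Let $p_{ij}=p_{ji}$ be the fraction of pairs $(a,a')$ with $(i,j,a,a')\in E(F)$. For a perfect matching $M$ of $[m]$, let $X_M(h)$ count the pairs $\{i,j\}\in M$ with $(i,j,h(i),h(j))\in E(F)$. If $h$ is uniform on all functions $[m]\to\mathbb Z_k$, these events are independent and have probabilities $p_{ij}$. So for $\theta>0$, Jensen's inequality and (5) give
$$\theta\,\mathbb E_w[X_M]\le\ln\mathbb E_w[e^{\theta X_M}]\le m\ln(2C^2)+e^\theta\sum_{\{i,j\}\in M}p_{ij}.$$
Average over all $M$, divide by $m/2$, and use (4). This yields
$$\theta\gamma\le2\ln(2C^2)+e^\theta\frac{|E(F)|}{m(m-1)k^2}.$$
The lemma follows with $\theta=(1+2\ln(2C^2))/\gamma$ and $\rho=e^{-\theta}/2$. ∎

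In the next theorem, $n_0$ does not depend on $f$. So the number of repetitions may grow arbitrarily fast with the length of the words.

**Theorem 19.** *For every automatic learner $\mathbf Q$ there is $n_0$ such that, for all $n\ge n_0$ and all finite $f\ge1$, the learner fails on an $\{f\}$-text for some member of $\mathcal C_2$ contained in $\{0,1\}^n$.*

**Proof.** We construct a confusing pair for $\{f\}$-texts. Take $C$ from Lemma 16 and $\rho$ from Lemma 18. Choose integers $P\ge4/\rho$ and $k\ge(4P^2+1)/\rho$. Choose an even multiple $m$ of $k$ which is large enough for Lemma 18 and satisfies $\ell_1+\ell_2\le m$, where $\ell_1=\lceil\log k\rceil$ and $\ell_2=\lceil\log(mP)\rceil$. All these numbers depend only on $\mathbf Q$.

Let $n\ge\ell_1+\ell_2$. For $a\in\mathbb Z_k$, $i\in[m]$ and $c\in[P]$, let $\langle a,i,c\rangle$ be the word of length $n$ consisting of an $\ell_1$-bit code of $a$, an $\ell_2$-bit code of $(i,c)$, and zeros. For $h:[m]\to\mathbb Z_k$ and $\chi:[m]\to[P]$, put
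$$W(h,\chi)=\{\langle h(i),i,\chi(i)\rangle:i\in[m]\}.$$
Fix a balanced $g$, and let $U=\{0,\ldots,P^2-1\}\subseteq\mathbb Z_k$. A *type* is a pair $(s,\chi)$ with $s\in U$. There are $P^{m+2}$ types.

Call a quadruple $(i,j,a,a')$ with $i\ne j$ *clean* iff $a\ne a'$ and neither $a$ nor $a'$ lies in $(g(i)+U)\cup(g(j)+U)$. The fraction of quadruples which are not clean is at most $(4P^2+1)/k\le\rho$.

A *round* of type $(s,\chi)$ starting in a state $\mu$ is defined as follows. Identify $\pi\in S_m$ with the ordering of $W(g+s,\chi)$ whose $t$-th word has $i=\pi(t)$. Let $\mathcal B$ be a largest colour class of these orderings under Lemma 16. The round ends in the state $\nu$ of that colour. Put $F=\{(g+s)\circ\pi\circ\tau^{-1}:\pi,\tau\in\mathcal B\}$. Splicing the orderings $\pi$ and $\tau$ gives an ordering of $W((g+s)\circ\pi\circ\tau^{-1},\chi)$. By Lemmas 16 and 18, the round has two properties.

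(I) For every $h\in F$, and in particular for $h=g+s$, some ordering of $W(h,\chi)$ leads from $\mu$ to $\nu$.

(II) $E(F)$ contains at least $\rho\,m(m-1)k^2$ clean quadruples.

A *switch* is a clean quadruple $(i,j,a,a')$ together with $c,c'\in[P]$. It determines four distinct words
$$x_1=\langle a,i,c\rangle,\quad x_2=\langle a',j,c'\rangle,\qquad y_1=\langle a',i,c\rangle,\quad y_2=\langle a,j,c'\rangle.$$
The switch is *available* in a round iff its quadruple is in $E(F)$, $\chi(i)=c$ and $\chi(j)=c'$. In that case let $h$ witness the membership in $E(F)$. The set $W(h,\chi)$ contains $x_1,x_2$ and omits $y_1,y_2$. The set $W(h\circ(i\ j),\chi)$ arises from it by replacing $x_1,x_2$ with $y_1,y_2$. By (I), both sets have orderings which lead from $\mu$ to $\nu$.

*Case 1: $f=1$.* Take one round from the initial state. By (II), some switch is available. Continue both orderings with one copy of each word of $\{0,1\}^n$ which occurs in neither, and then with pauses. This gives $\{1\}$-texts for $\{0,1\}^n-\{y_1,y_2\}$ and $\{0,1\}^n-\{x_1,x_2\}$.

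*Case 2: $f\ge P^m$.* Since $P\ge4$, there is a multiple $N$ of $P^{m+2}$ with
$$fP^3/4\le N\le fP^3/2.$$
Form $N$ consecutive rounds, beginning in the initial state and using every type equally often. There are at most $m(m-1)k^2P^2$ switches. By (II), one of them is available in at least $\rho N/P^2\ge f$ rounds. Select exactly $f$ such rounds.

In each selected round, let $\sigma$ use the ordering containing $x_1,x_2$, and let $\sigma'$ use the one containing $y_1,y_2$. In every other round, let both use an ordering of $W(g+s,\chi)$ given by (I). The two sequences reach the same state at the end of every round.

Since the quadruple is clean, none of the four words occurs in an unselected round. So $x_1$ and $x_2$ occur exactly $f$ times in $\sigma$ and never in $\sigma'$. The reverse holds for $y_1$ and $y_2$.

Any other word occurs equally often in $\sigma$ and $\sigma'$. We check that it occurs at most $f$ times. We may assume that it has the form $\langle a'',l,c''\rangle$, and it occurs at most once per round.

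- An occurrence in an unselected round determines $s$ and $\chi(l)$. So there are at most $N/P^3$ of these.
- An occurrence in a selected round requires $l\notin\{i,j\}$ and determines $\chi(i)$, $\chi(j)$ and $\chi(l)$. So there are at most $N/P^3$ of these as well.

The total is at most $2N/P^3\le f$. A common continuation therefore brings all words of $\{0,1\}^n-\{x_1,x_2,y_1,y_2\}$ to exactly $f$ occurrences. Hence $\sigma,\sigma'$ is a confusing pair.

*Case 3: $1<f<P^m$.* Let $\mathbf Q_f$ be the learner which applies the update of $\mathbf Q$ to each datum $f$ times in succession. It is automatic by Fact 1. For large $n$, Case 1 gives a confusing pair for $\mathbf Q_f$ on $\{1\}$-texts. Replacing each datum by $f$ consecutive copies gives a confusing pair for $\mathbf Q$ on $\{f\}$-texts. Only finitely many $f$ fall under this case, so one $n_0$ serves them all. ∎

If $R$ contains a finite number $f$, then every $\{f\}$-text is an $R$-text. This completes the proof of Theorem 5. Part (a) extends to guarantees which depend on the length of the word.

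**Corollary 20.** *Let $R_0,R_1,\ldots$ be non-empty subsets of $\{1,2,\ldots\}\cup\{\infty\}$. Consider the texts in which the number of occurrences of each word $x$ of the language lies in $R_{|x|}$. Every automatic class satisfying the tell-tale condition has an automatic learner from these texts iff $R_n=\{\infty\}$ for all but finitely many $n$.*

**Proof.** If infinitely many $R_n$ contain a finite number, then $\mathcal C_2$ has no automatic learner by Theorem 19. Otherwise only finitely many words are exempt from infinite repetition. A learner can record in constant memory which of these it has seen. In each cycle, it feeds the current datum and then all recorded words to the learner of Fact 4. This update is automatic, and the simulated learner receives a fat text. ∎

**Remark 21.** Two missing words cannot be replaced by one in Theorem 19. For $n\ge2$, the bitwise sum modulo $2$ of all words of length $n$ is zero. So on a $\{1\}$-text for a member of $\mathcal C_1$, the bitwise sum of the data converges to the missing word. This is a form of the familiar missing-number trick [18], and its update is automatic.

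## 6. Conclusion

Table 1 summarises the classification. On arbitrary texts, the bounds on memory and on computation both prevent full learning power. On modular texts, word-size memory is sufficient, and automatic learners fail because too little information crosses a position of the datum in one update. Only $R=\{\infty\}$ removes both obstacles.

| Permitted multiplicities $R$ | Worst-case memory | Automatic learners suffice |
|---|---|---|
| $\{\infty\}$ | word size [13] | yes [13] |
| modular | word size (Theorem 9) | no (Theorem 19) |
| all others | at least exponential (Theorem 14) | no (Theorem 19) |

*Table 1: Learning the automatic classes which satisfy the tell-tale condition.*

Two questions remain open. Can word-size memory, as in Theorem 9, be combined with deterministic polynomial update time, as in Theorem 12? And can automatic learners with access to random bits learn all these classes from repetition-free texts with high probability?
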